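\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kh}{\widehat K}
\newcommand{\Ph}{\widehat P}
\newcommand{\thh}{\widehat\theta}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Pq}{\mathcal P_q}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{Target alignment in pass-limited kernel regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated kernel ridge regression (TKRR) converges faster than full kernel ridge regression (KRR) when the target is over-aligned with the kernel. In large problems the exact truncation is replaced by a sketch, and we ask whether the faster rate survives. We consider all adaptive, randomized algorithms that make a fixed number $q$ of passes over the kernel matrix and multiply it by $m$ vectors in each pass. For polynomially decaying eigenvalues and an arbitrary alignment spectrum, we give a necessary and sufficient condition for such an algorithm to match exact TKRR. With eigenvalue exponent $\alpha$, alignment exponent $\gamma\ne q$ and constant noise, the best possible mean squared error is of order
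\[
n^{-2\gamma\alpha/(2\gamma\alpha+1)}+m^{-2\alpha\min(\gamma,q)}.
\]
Thus an estimator of rank $r$ needs a sketch of width $r^{\max(1,\gamma/q)}$, and once $\gamma>q$, better aligned targets need \emph{wider} sketches. The usual Gaussian-sketched KRR loses the entire rate advantage of TKRR, however it is tuned. For a bandlimited target, the required width drops from polynomial in $n$ to bounded exactly when the number of passes reaches the length of the band.
\end{abstract}

\section{Introduction}

Low-rank approximation of the kernel matrix is a standard way to make kernel methods affordable. It can also make them more accurate. Amini, Baumgartner and Feng~\cite{abf} study truncated kernel ridge regression (TKRR), which keeps the $r$ leading eigenpairs of the kernel matrix. Suppose that the eigenvalues decay like $i^{-\alpha}$ and the squared target alignment (TA) scores like $i^{-2\gamma\alpha-1}$. In the \emph{over-aligned} regime $\gamma>1$, they show that TKRR has mean squared error (MSE) of order $n^{-s(\gamma)}$, where
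\[
s(\gamma):=\frac{2\gamma\alpha}{2\gamma\alpha+1},
\]
while full KRR cannot improve on $n^{-s(1)}$. The optimal rank $n^{1/(2\gamma\alpha+1)}$ shrinks as $\gamma$ grows. Alignment therefore appears to reduce the error and the cost together.

That analysis uses exact eigenvectors. As its authors point out, TKRR is usually approximated by sampling or sketching. Over the unit ball of the reproducing kernel Hilbert space (RKHS) this is harmless, since one sketch of width proportional to the optimal rank retains the optimal rate~\cite{ypw}. We ask whether the over-aligned rate can be retained in the same way. It cannot, and the obstruction applies to every algorithm that reads the kernel matrix through matrix--vector products. With a sketch of width proportional to the rank, each unit of $\gamma$ costs one pass over the matrix.

\medskip
\noindent\textbf{Our main contributions}
\begin{enumerate}[(i)]\itemsep=0ex
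\item We prove a lower bound on the MSE of all algorithms with $q$ passes of width $m$. It has absolute constants and applies to arbitrary eigenvalues and TA scores (Theorem~\ref{thm:lower}). The queries may depend on the labels and on earlier answers.
\item For polynomially decaying eigenvalues, we show that the bound is attained up to the MSE of exact TKRR. This determines, for every alignment spectrum, the budgets with which TKRR can be matched (Theorem~\ref{thm:general}).
\item For bandlimited TA scores, we find how the cost depends on the position and length of the band. There is a transition when the number of passes equals the length (Proposition~\ref{prop:band}).
\item For polynomial TA scores, we determine the optimal MSE up to constants. We also show that Gaussian-sketched KRR with $q$ passes has best rate $n^{-s(\min(\gamma,q))}$ for $\gamma>1$, $\gamma\neq q$ (Theorem~\ref{thm:poly}). For periodic kernels, no choice of Nystr\"om landmarks avoids the one-pass barrier (Proposition~\ref{prop:landmark}).
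\end{enumerate}

\noindent\textbf{Related work.}
The benefit of exact truncation in fixed design is studied in~\cite{amini,abf}, and for general losses in~\cite{whww}. In random design, spectral cut-off is known to avoid the saturation of KRR~\cite{dfh,bm}. These works assume full access to the kernel matrix.

The classical guarantees for sketching and Nystr\"om sampling~\cite{ypw,am,rcr} do not give the over-aligned rate. The work closest to ours is that of Lin and Cevher~\cite{lc}; see also~\cite{ww} for recent work on randomly projected spectral algorithms. In random design, they obtain the optimal rate for $\gamma>1$ from a single sketch whose width is, in our notation and up to logarithms, $n^{\gamma/(2\gamma\alpha+1)}$. The upper bound in Theorem~\ref{thm:poly}(a) for $q=1$ is a fixed-design counterpart of their result. We show that this width, which is polynomially larger than the statistical dimension, is necessary. We also determine what each further pass saves.

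Lower bounds for kernel learning are known under constraints on the rank or on the number of kernel evaluations~\cite{cms,fwy}. A rank constraint cannot explain our result, because the optimal estimator has much smaller rank than the sketch needed to find it. In numerical linear algebra, there are matrix--vector lower bounds for eigenvector and low-rank approximation~\cite{ser,bn}, and trade-offs between rounds and measurements for matrix recovery~\cite{kw}. Regression has an additional feature: the labels are a warm start correlated with the target, and Proposition~\ref{prop:band} shows that using them can remove the obstruction altogether. To our knowledge, the optimal MSE under a budget of passes has not been determined before.

We use several existing ideas. Lemma~\ref{lem:sim} is a version of the reduction of adaptive algorithms to block Krylov methods due to Chewi et al.~\cite{chewi}. We prove it by revealing a Haar matrix gradually, as in~\cite{lu}. The upper bounds use the Nystr\"om approximation with power iterations~\cite{hmt,gm} and an error estimate of Halko, Martinsson and Tropp~\cite{hmt}. Combining a sketch with a polynomial iteration on the labels is familiar from randomized preconditioning~\cite{ftu}.

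\section{Kernel regression with limited passes}

We observe $Y_i=f^*(x_i)+\sigma Z_i$ for $i=1,\dots,n$, where the covariates are fixed and the $Z_i$ are independent standard Gaussian variables. For a kernel $\mathbb K$, put
\[
K=\tfrac1n\big(\mathbb K(x_i,x_j)\big)=U\Lambda U^T,\qquad
\theta=\tfrac1{\sqrt n}\big(f^*(x_i)\big),\qquad y=\tfrac1{\sqrt n}Y,\qquad \eps=\frac{\sigma^2}{n}.
\]
Here $U$ is orthogonal with columns $u_i$, and $\Lambda=\diag(\mu_i)$ with $\mu_1\ge\dots\ge\mu_n>0$. Thus $y\sim N(\theta,\eps I_n)$. Following~\cite{abf}, the vector $\xi=U^T\theta$ is the \emph{alignment spectrum} and its entries are the TA scores. We identify an estimator $\widehat f$ with its normalized fitted values $\thh$, so that its MSE is
\[
\E\,\frac1n\sum_i\big(\widehat f(x_i)-f^*(x_i)\big)^2=\E\norm{\thh-\theta}^2 .
\]

TKRR with parameters $(r,\lambda)$ returns $\sum_{i\le r}\frac{\mu_i}{\mu_i+\lambda}u_iu_i^Ty$. Our benchmark is its best MSE at $\lambda=0$,
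\begin{equation}\label{eq:T}
T(\xi):=\min_{0\le r\le n}\Big\{\sum_{i>r}\xi_i^2+\eps r\Big\}.
\end{equation}
Tuning $\lambda$ as well gains at most a factor of $4$. Indeed, as in~\cite{dfku}, rounding each shrinkage factor to the nearer of $0$ and $1$ multiplies each term of the MSE by at most $4$.

\begin{definition}\label{def:alg}
A \emph{$(q,m)$-algorithm} receives $y$ and a random seed. In each of $q$ passes it chooses a matrix $X_t\in\R^{n\times m}$, as a measurable function of everything it has seen, and receives $KX_t$. It then returns $\thh\in\R^n$. We call $m$ its \emph{width} and set
\[
\Risk_{q,m}(\xi):=\inf_{(q,m)\text{-algorithms}}\ \sup_{U}\ \E\norm{\thh-U\xi}^2 .
\]
The supremum is over orthogonal matrices. The algorithm may depend on $\Lambda$, $\xi$ and $\sigma$.
\end{definition}

The model covers sketching, uniform column sampling, subspace iteration, gradient descent, conjugate gradients and their combinations. Computation between passes is unrestricted. For methods built from Gaussian sketches and iterations on $y$, the MSE does not depend on $U$. For these methods our lower bounds hold for \emph{every} kernel matrix with the given eigenvalues.

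Except in Theorem~\ref{thm:lower}, we assume that
\begin{equation}\label{eq:mu}
\mu_i\asymp i^{-\alpha}\quad(1\le i\le n),\qquad \alpha>1 .
\end{equation}

\noindent\textbf{Notation.}
The norm $\norm{\cdot}$ is the Euclidean or operator norm, and $\Pq$ is the space of real polynomials of degree at most $q$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $q$ and on the exponents and constants in the decay assumptions. They do not depend on $n$, $m$, $r$ or $\sigma$. Under~\eqref{eq:mu} we fix an integer constant $L\ge2$ such that $\mu_j\le\mu_i/2$ whenever $j\ge Li$.

\section{Sketched TKRR}

Let $\Omega\in\R^{n\times m}$, $m\le n$, have independent standard Gaussian entries. In $q$ passes we can compute $X=K^{q-1}\Omega$ and $KX$, and hence the matrix
\[
\Kh=KX(X^TKX)^{-1}X^TK=\sum_{i=1}^m\widehat\mu_i\widehat u_i\widehat u_i^T,\qquad \widehat\mu_1\ge\dots\ge\widehat\mu_m>0 .
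\]
\emph{Sketched TKRR} is TKRR applied to $\Kh$:
\begin{equation}\label{eq:sk}
\thh_{r,\lambda}=\sum_{i=1}^r\frac{\widehat\mu_i}{\widehat\mu_i+\lambda}\widehat u_i\widehat u_i^Ty,\qquad r\le m .
\end{equation}
It equals $K\omega$ for a known $\omega$ in the range of $X$, so it defines a function in the RKHS. The case $r=m$ is \emph{sketched KRR}, which minimizes $\norm{y-K\omega}^2+\lambda\omega^TK\omega$ over that range. For $q=1$ this is the Gaussian sketch of~\cite{ypw}.

Write $\Ph_r=\sum_{i\le r}\widehat u_i\widehat u_i^T$. The accuracy of the sketch is described by the weights
\begin{equation}\label{eq:w}
w_i:=\min\big\{1,(\mu_m/\mu_i)^{2q}\big\}\asymp\min\big\{1,(i/m)^{2q\alpha}\big\}.
\end{equation}

\begin{proposition}\label{prop:sketch}
Assume~\eqref{eq:mu} and let $1\le r\le m\le n$.
\begin{enumerate}[(a)]\itemsep=0ex
\item We have $0\preceq\Kh\preceq K$, and $\norm{K-\Kh}\lesssim\mu_m$ with probability at least $1/2$.
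\item For every fixed $d\in\R^n$, with $d_i=u_i^Td$,
\[
\E\norm{(I-\Ph_r)d}^2\lesssim\sum_{i>r/L}d_i^2+\sum_{i=1}^nw_id_i^2 .
\]
\end{enumerate}
\end{proposition}

In particular,
\begin{equation}\label{eq:skrisk}
\E\norm{\thh_{r,0}-\theta}^2\lesssim\sum_{i>r/L}\xi_i^2+\eps r+\sum_{i=1}^nw_i\xi_i^2 .
\end{equation}
The last term has no counterpart in exact TKRR. For a strongly aligned target it comes from the error in the first few eigenvectors.

\section{Target alignment under a pass budget}

With $q$ passes and no sketch, one can compute $p(K)y$ for any $p\in\Pq$. The MSE of this estimator along $u_i$ is
\[
e_i(p):=\big(1-p(\mu_i)\big)^2\xi_i^2+\eps\,p(\mu_i)^2 .
\]
Our first theorem shows that the other queries can do no more than discount these errors.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\Lambda,\xi,\sigma,q,m$ be arbitrary, and let $v\in(0,1]^n$ satisfy
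\begin{equation}\label{eq:lev}
\max_i v_i\,p(\mu_i)^2\le\frac{c_0}{mq^2}\sum_{j=1}^nv_j\,p(\mu_j)^2\qquad\text{for all }p\in\Pq .
\end{equation}
Then
\[
\Risk_{q,m}(\xi)\ge\frac14\min_{p\in\Pq}\sum_{i=1}^nv_i\,e_i(p).
\]
\end{theorem}

Condition~\eqref{eq:lev} says that, after weighting, no polynomial of degree $q$ concentrates on a few eigenvalues. Under~\eqref{eq:mu} it holds for weights comparable to~\eqref{eq:w}. This leads us to define
\begin{equation}\label{eq:Psi}
\Psi_{q,m}(\xi):=\min_{p\in\Pq}\sum_{i=1}^nw_i\,e_i(p).
\end{equation}

\begin{theorem}[Cost of the budget]\label{thm:general}
Assume~\eqref{eq:mu}. There is $c_1>0$ such that, for $1\le m\le c_1n$ and all $\xi\in\R^n$,
\[
\Psi_{q,m}(\xi)\ \lesssim\ \Risk_{q,m}(\xi)\ \lesssim\ \Psi_{q,m}(\xi)+T(\xi).
\]
The constants do not depend on $\xi$.
\end{theorem}

Hence a $(q,m)$-algorithm can match exact TKRR up to a constant if and only if $\Psi_{q,m}(\xi)\lesssim T(\xi)$. The upper bound is attained by estimators of the form
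\begin{equation}\label{eq:hybrid}
\thh=p(K)y+\Ph_r\big(y-p(K)y\big),
\end{equation}
which apply sketched TKRR to the residual of a polynomial filter. We now evaluate $\Psi_{q,m}$ in the two alignment models of~\cite{abf}.

\subsection{Bandlimited alignment}

Suppose that the TA scores occupy a band of length $b$ ending at $k=\ell+b$:
\begin{equation}\label{eq:band}
\xi_i^2=\frac1b\,1\{\ell<i\le k\}.
\end{equation}

\begin{proposition}\label{prop:band}
Let $\mu_i=i^{-\alpha}$, and assume~\eqref{eq:band}, $\eps k\le1$ and $k\le m\le c_1n$. Then $T(\xi)\asymp\eps k$ and
\[
\Risk_{q,m}(\xi)+T(\xi)\asymp\eps k+1\{b>q\}\,\min\Big\{\sigma^2,\ \Big(\frac bk\Big)^{2q}\Big(\frac km\Big)^{2q\alpha}\Big\},
\]
with constants independent of $b$ and $\ell$.
\end{proposition}

In~\cite{abf}, lower and narrower bands are shown to give smaller statistical error. They also give smaller computational error. Moreover, there is a transition at $q=b$. Fix the band and the noise level, so that exact TKRR has the parametric rate $1/n$. If $q\ge b$, a bounded width achieves this rate. If $q<b$, width of order $n^{1/(2q\alpha)}$ is necessary and sufficient, although the target lies in the span of finitely many eigenvectors.

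\subsection{Polynomial alignment}

Now suppose that, for some $\gamma>0$,
\begin{equation}\label{eq:xi}
\xi_i^2\asymp i^{-2\gamma\alpha-1}\quad(1\le i\le n).
\end{equation}
Let $r_*=\eps^{-1/(2\gamma\alpha+1)}$ be the order of the optimal truncation level, and put
\[
\beta(m):=\begin{cases}m^{-2\alpha\min(\gamma,q)},&\gamma\ne q,\\ m^{-2\alpha q}\log(2m),&\gamma=q.\end{cases}
\]

\begin{theorem}\label{thm:poly}
Assume~\eqref{eq:mu} and~\eqref{eq:xi}.
\begin{enumerate}[(a)]
\item If $n^{-2\gamma\alpha}\le\sigma^2\le n$ and $1\le m\le c_1n$, then
\begin{equation}\label{eq:rate}
\Risk_{q,m}(\xi)\asymp\Big(\frac{\sigma^2}{n}\Big)^{s(\gamma)}+\min\{\sigma^2,\beta(m)\}.
\end{equation}
If $\beta(m)\le\sigma^2$, the bound is attained by sketched TKRR with $\lambda=0$ and $r=\min(m,\lceil r_*\rceil)$. Otherwise it is attained by $\thh=y$.
\item If $\gamma>1$, $\gamma\ne q$ and $n^{-2\alpha}\le\sigma^2\le n$, then sketched KRR satisfies, for every $U$,
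\begin{equation}\label{eq:skkrr}
\inf_{1\le m\le n,\ \lambda\ge0}\E\norm{\thh_{m,\lambda}-\theta}^2\asymp\Big(\frac{\sigma^2}{n}\Big)^{s(\min(\gamma,q))}.
\end{equation}
\end{enumerate}
\end{theorem}

For $q=1$, the rate~\eqref{eq:skkrr} is the saturated rate of full KRR. The width of the usual Gaussian sketch is therefore no substitute for the truncation level. To recover the fast rate, one can sketch more widely and then truncate, or make more passes.

Take $\sigma^2\asymp1$, and let $m_*$ be the order of the smallest width that achieves the rate $n^{-s(\gamma)}$. Part~(a) gives three regimes.
\begin{enumerate}
\item \emph{Enough passes}, $\gamma<q$. Here $m_*\asymp r_*$, and better alignment reduces the cost.
\item \emph{The boundary}, $\gamma=q$. Here $m_*\asymp r_*(\log r_*)^{1/(2q\alpha)}$.
\item \emph{Too few passes}, $\gamma>q$. Here $m_*\asymp r_*^{\gamma/q}\asymp n^{\gamma/(q(2\gamma\alpha+1))}$. This exponent increases with $\gamma$ towards $1/(2q\alpha)$, while the exponent of $r_*$ decreases to zero.
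\end{enumerate}
For one pass, the third regime is exactly the over-aligned regime of~\cite{abf}. Table~\ref{tab} gives an example.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Number of passes $q$&1&2&3&4\\
\midrule
Width needed for the TKRR rate&$n^{7/30}$&$n^{7/60}$&$n^{7/90}$&$n^{1/15}$\\
Best MSE of sketched KRR, any width&$n^{-4/5}$&$n^{-8/9}$&$n^{-12/13}$&$n^{-14/15}$\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:poly} for $\alpha=2$, $\gamma=7/2$ and constant noise. Exact TKRR has rank $n^{1/15}$ and MSE $n^{-14/15}$. Full KRR has MSE $n^{-4/5}$.}\label{tab}
\end{table}

\subsection{Landmark methods}

A Nystr\"om estimator has fitted values $K\omega$, where $\omega$ is supported on $m$ landmarks. Choosing the landmarks may take many rounds or use the geometry of the covariates, and Theorem~\ref{thm:poly} does not cover such choices. For translation-invariant periodic kernels on an equispaced grid, where $K$ is circulant, they do not help.

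\begin{proposition}\label{prop:landmark}
Let $K$ be circulant, with eigenvalue $\kappa_j\asymp(1+|j|)^{-\alpha}$ at frequency $j\in\mathbb Z/n\mathbb Z$, where $|j|$ is the distance to $0$. Assume~\eqref{eq:xi} with $\gamma>1$. There is $c>0$ such that, for $1\le m\le cn$, every $\omega\in\R^n$ with at most $m$ nonzero entries satisfies
\[
\norm{K\omega-\theta}^2\gtrsim m^{-2\alpha}.
\]
\end{proposition}

For these kernels and constant noise, the TKRR rate requires at least of order $r_*^\gamma$ landmarks, even if they are chosen with knowledge of the target. The proposition is analogous to the classical saturation of splines with free knots.

\section{Conclusion}

The advantage of TKRR for over-aligned targets depends on knowing the leading eigenvectors very accurately. We determined what this accuracy costs in passes and sketch width. For every alignment spectrum, the answer is given by the weighted polynomial approximation problem~\eqref{eq:Psi}. Under polynomial alignment, the computational error stops improving at $\gamma=q$, much as the error of full KRR stops improving at $\gamma=1$.

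\medskip
\noindent\textbf{Limitations and extensions.}
As in~\cite{abf}, the design is fixed and the error is measured at the design points. We also assume Gaussian noise and exclude $\alpha=1$. Theorem~\ref{thm:lower} is explicit in $q$, but the other results treat $q$ as a constant. We do not determine the trade-off when $q$ grows with $n$.

Definition~\ref{def:alg} counts all passes needed to obtain the fitted values. If an algorithm returns coefficients $\omega$ after $q$ passes without knowing $K\omega$, our lower bounds apply to it with $q+1$ in place of $q$. Algorithms that exploit known structure, such as Fourier eigenvectors, are outside the model. Finally, the polynomial in~\eqref{eq:hybrid} is tuned using $\Lambda$ and $\xi$. Under polynomial alignment it is not needed, and sketched TKRR requires only the choice of $r$.

\section{Proofs}

This section proves the three theorems. The propositions are proved in Appendix~\ref{app}. The proof of Proposition~\ref{prop:sketch} uses nothing from this section.

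\subsection{The lower bound}

We draw $U$ from the Haar measure and describe the possible outputs in the eigenbasis.

\begin{lemma}\label{lem:sim}
Fix a $(q,m)$-algorithm. On a suitable probability space there are independent vectors $z,g_1,\dots,g_{mq+1}\sim N(0,I_n)$ and a Haar matrix $U$ with the following properties. The matrix $U$, the vector $z$ and the seed are independent. When the algorithm is run on $K=U\Lambda U^T$ and $y=U\zeta$, where $\zeta=\xi+\sqrt\eps\,z$, its output almost surely satisfies
\begin{equation}\label{eq:krylov}
U^T\thh=p(\Lambda)\zeta+\sum_{k=1}^{mq+1}p_k(\Lambda)g_k
\end{equation}
for some random $p,p_1,\dots,p_{mq+1}\in\Pq$.
\end{lemma}

\begin{proof}
We generate $U$ while the algorithm runs. At each moment $U$ has been defined as an isometry from a subspace $V'$ onto a subspace $V$. Initially both are $\{0\}$. There are two operations.

\emph{Applying $U^T$ to a vector $x$.} If $x\in V$, the answer is already determined. Otherwise, on the $k$th operation of this type, we extend $U$ by mapping the normalized projection of $g_k$ onto $(V')^\perp$ to the normalized projection of $x$ onto $V^\perp$. The new $V'$ is $V'+\R g_k$.

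\emph{Applying $U$ to a vector $x'$.} We proceed in the same way with the two sides exchanged, using a fresh Gaussian vector independent of all the others. The new $V'$ is $V'+\R x'$.

At the end we complete $U$ uniformly at random. For a uniformly random extension of a given isometry, the image of a unit vector in $(V')^\perp$ is uniform on the unit sphere of $V^\perp$. Given this image, the map is a uniformly random extension of the enlarged isometry. The same holds for its transpose. Each operation thus samples from the correct conditional law given the past. It follows that, conditionally on $z$ and the seed, $U$ is Haar distributed.

Let $\mathcal K_t$ be the span of all $\Lambda^j\zeta$ and $\Lambda^jg_k$ with $0\le j\le t$. We first apply $U$ to $\zeta$ to produce $y$, after which $V'\subset\mathcal K_0$. Suppose that $V'\subset\mathcal K_{t-1}$ before pass $t$. We apply $U^T$ to all $m$ columns of $X_t$. This adds only vectors $g_k$ to $V'$, so the columns of $U^TX_t$ lie in $\mathcal K_{t-1}$. We then apply $U$ to the columns of $\Lambda U^TX_t$, which produces $KX_t$ and leaves $V'\subset\mathcal K_t$. Finally we apply $U^T$ to $\thh$, using $g_{mq+1}$, and obtain $U^T\thh\in\mathcal K_q$.
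\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In Lemma~\ref{lem:sim}, the vector $Uz$ is standard Gaussian and independent of $U$. The supremum over $U$ of the MSE is therefore at least $\E\norm{\xi-U^T\thh}^2$. We will show that, after weighting, the Gaussian terms in~\eqref{eq:krylov} are nearly orthogonal to one another and to all polynomial transforms of $\xi$. The noise is treated as one more Gaussian vector: put $N=mq+2$ and $g_N=z$.

Let $W=\diag(\sqrt{v_i})$ and $\tau=c_0/(mq^2)$. Choose an orthonormal basis $\phi_1,\dots,\phi_D$ of the space
\[
\mathcal S=\big\{(\sqrt{v_i}\,p(\mu_i))_{i\le n}:p\in\Pq\big\},\qquad D\le q+1 .
\]
By~\eqref{eq:lev}, for every $i$,
\begin{equation}\label{eq:rows}
\sum_{l=1}^D\phi_l(i)^2=\max\{\phi(i)^2:\phi\in\mathcal S,\ \norm\phi=1\}\le\tau .
\end{equation}
Let $H$ be the $n\times DN$ matrix whose columns are the entrywise products $\phi_l\circ g_k$. Note that $(q+1)N\tau\le6c_0$.

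Fix a unit vector $h=(h_{lk})\in\R^{DN}$. The entries of $Hh$ are independent centered Gaussian variables with variances $\sum_k(\sum_lh_{lk}\phi_l(i))^2$. These variances sum to one, and each is at most $\tau$ by~\eqref{eq:rows}. Bernstein's inequality gives
\[
\mathbb P\big(\big|\norm{Hh}^2-1\big|>1/8\big)\le2e^{-c'/\tau}
\]
for an absolute constant $c'>0$. The unit sphere of $\R^{DN}$ has a $1/4$-net of size at most $9^{DN}$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net (see~\cite[Chapters 2 and 4]{vershynin} for these facts). Hence, if $c_0$ is small enough,
\begin{equation}\label{eq:iso}
\norm{H^TH-I}\le1/4
\end{equation}
with probability at least $3/4$.

Let the columns of $A$ be an orthonormal basis of the deterministic space $\{W\pi(\Lambda)\xi:\pi\in\Pq\}$, whose dimension is at most $q+1$. For a fixed vector $a$, \eqref{eq:rows} gives
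\[
\E\norm{H^Ta}^2=N\sum_{i}a_i^2\sum_l\phi_l(i)^2\le N\tau\norm a^2 .
\]
So the squared Frobenius norm of $H^TA$ has mean at most $6c_0$. For small $c_0$, Markov's inequality gives $\norm{H^TA}\le1/4$ with probability at least $3/4$. With probability at least $1/2$, both this and~\eqref{eq:iso} hold. Then, for all $a$ in the range of $A$ and all $h$,
\begin{equation}\label{eq:orth}
\norm{a-Hh}^2\ge\norm a^2+\tfrac34\norm h^2-\tfrac12\norm a\norm h\ge\tfrac12\big(\norm a^2+\norm h^2\big).
\end{equation}

By~\eqref{eq:krylov},
\[
W(\xi-U^T\thh)=W\big(I-p(\Lambda)\big)\xi-\Big[\sqrt\eps\,Wp(\Lambda)g_N+\sum_{k<N}Wp_k(\Lambda)g_k\Big].
\]
The first term is in the range of $A$. The bracket equals $Hh$ for a vector $h$ whose block $k=N$ has squared norm $\eps\sum_iv_ip(\mu_i)^2$. Since $\norm W\le1$, on the event~\eqref{eq:orth} we have
\[
\norm{\xi-U^T\thh}^2\ge\frac12\sum_iv_ie_i(p)\ge\frac12\min_{p'\in\Pq}\sum_iv_ie_i(p').
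\]
Taking expectations completes the proof.
\end{proof}

\subsection{General alignment}

Put $L_1=2L^q$.

\begin{lemma}\label{lem:poly}
Assume~\eqref{eq:mu}. For every integer $1\le k\le n/L_1$ and every $p(\mu)=\sum_{j=0}^qa_j(\mu/\mu_k)^j$,
\[
\sum_{k\le i<L_1k}p(\mu_i)^2\gtrsim k\sum_{j=0}^qa_j^2\ge k\,p(0)^2 .
\]
\end{lemma}

\begin{proof}
The indices $tL^j$ with $k\le t<2k$ and $0\le j\le q$ are distinct and lie in $[k,L_1k)$. For fixed $t$, the $q+1$ numbers $\mu_{tL^j}/\mu_k$ lie in an interval $[c,1]$, and each is at most half of the previous one. Their Vandermonde matrix thus has a bounded inverse, so $\sum_jp(\mu_{tL^j})^2\gtrsim\sum_ja_j^2$. Now sum over $t$.
\end{proof}

We have $w_i=1$ for $i\ge m$. Taking $k=\lfloor n/L_1\rfloor$ in the lemma shows that, for $m\le n/L_1$ and $p\in\Pq$,
\begin{equation}\label{eq:const}
|p(0)|\ge\tfrac12\quad\Longrightarrow\quad\sum_iw_ie_i(p)\gtrsim\eps n=\sigma^2 .
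\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\textbf{Lower bound.} Let $k=C_1m$ for a large integer constant $C_1$, set $c_1=1/(C_1L_1)$, and take $v_i=\min\{1,(\mu_k/\mu_i)^{2q}\}$. Then $v_i=1$ for $i\ge k$. With $p$ written as in Lemma~\ref{lem:poly},
\[
\max_iv_ip(\mu_i)^2\le(q+1)\sum_ja_j^2\lesssim\frac1k\sum_iv_ip(\mu_i)^2 .
\]
The implicit constant does not depend on $C_1$, so~\eqref{eq:lev} holds when $C_1$ is large enough. Since $v_i\ge(\mu_k/\mu_m)^{2q}w_i\gtrsim w_i$, Theorem~\ref{thm:lower} gives the lower bound.

\textbf{Upper bound.} Write $\Psi=\Psi_{q,m}(\xi)$ and $T=T(\xi)$. Let $p_*$ attain the minimum in~\eqref{eq:Psi}. If $m=1$, all weights equal one and $p_*(K)y$ has MSE $\Psi$. The weights for $m$ and $m+1$ are comparable, so it remains to achieve MSE $\lesssim\Psi+T$ with width $m+1$.

We use $m$ columns for the sketch and one to compute $Ky,\dots,K^qy$. The error of~\eqref{eq:hybrid} is the orthogonal sum
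\[
\Ph_r(y-\theta)+(I-\Ph_r)\big(p(K)y-\theta\big).
\]
Since $\Omega$ is independent of $y$, Proposition~\ref{prop:sketch}(b) shows that, for $1\le r\le m$,
\begin{equation}\label{eq:hybrisk}
\E\norm{\thh-\theta}^2\lesssim\eps r+\sum_{i>r/L}e_i(p)+\sum_iw_ie_i(p).
\end{equation}
Now let $k$ attain the minimum in~\eqref{eq:T}. We distinguish three cases.

Case 1: $k=0$ or $|p_*(0)|\ge1/2$. If $k=0$, the estimator $0$ has MSE $T$. If $|p_*(0)|\ge1/2$, the estimator $y$ has MSE $\sigma^2\lesssim\Psi$ by~\eqref{eq:const}.

Case 2: $Lk\ge m$. Take $r=m$ and $p=p_*$. Since $w_i\gtrsim1$ for $i>m/L$, the right side of~\eqref{eq:hybrisk} is $\lesssim\eps m+\Psi\lesssim T+\Psi$.

Case 3: $1\le k<m/L$ and $|p_*(0)|<1/2$. Here we modify $p_*$ so that it is bounded on $[0,\mu_k]$. Factor
\[
\frac{1-p_*(\mu)}{1-p_*(0)}=\prod_{l=1}^q(1-t_l\mu),\qquad t_l\in\mathbb C .
\]
Let $\widetilde t_l$ be the point of $[0,1/\mu_k]$ nearest to $t_l$, and define $p$ by
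\begin{equation}\label{eq:roots}
1-p(\mu)=\prod_{l=1}^q(1-\widetilde t_l\mu),\qquad 0\le\widetilde t_l\le1/\mu_k .
\end{equation}
For $i\le k$, the point $1/\mu_i$ lies in $[0,1/\mu_k]$. Projection onto this interval is a contraction, so $|1/\mu_i-\widetilde t_l|\le|1/\mu_i-t_l|$. Hence
\[
|1-p(\mu_i)|\le2|1-p_*(\mu_i)|\qquad(i\le k).
\]
Every polynomial of the form~\eqref{eq:roots} satisfies $|p(\mu_i)|\le2(\mu_i/\mu_k)^q$ for $i\le k$, and $0\le p(\mu_i)\le\min\{1,q\mu_i/\mu_k\}$ for $i>k$. Whenever $k\le m$, this gives
\begin{equation}\label{eq:var}
\sum_{i\le k}w_ip(\mu_i)^2+\sum_{i>k}p(\mu_i)^2\lesssim k .
\end{equation}
Therefore $\sum_{i\le k}w_ie_i(p)\lesssim\Psi+\eps k$ and $\sum_{i>k}e_i(p)\lesssim\sum_{i>k}\xi_i^2+\eps k=T$. Taking $r=Lk$ in~\eqref{eq:hybrisk} finishes the proof.
\end{proof}

\subsection{Polynomial alignment}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
In both parts, the assumption on $\sigma^2$ implies $1\le r_*\le n$. We first recall the classical hyperrectangle bound~\cite{dlm}. Let $U$ be diagonal with independent uniform signs. Then $K=\Lambda$ carries no information about the signs. Any estimator gets the sign of $\theta_i$ wrong with probability at least $\mathbb P(Z_1>|\xi_i|/\sqrt\eps)$, and then incurs loss at least $\xi_i^2$ in that coordinate. Since $\xi_i^2\asymp\eps$ for $r_*/2\le i\le r_*$, we obtain, for every width,
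\begin{equation}\label{eq:stat}
\Risk_{q,m}(\xi)\gtrsim\eps r_*=\eps^{s(\gamma)} .
\end{equation}
Next,
\[
\sum_iw_i\xi_i^2\asymp m^{-2q\alpha}\sum_{i\le m}i^{2(q-\gamma)\alpha-1}+\sum_{i>m}\xi_i^2\asymp\beta(m).
\]
Thus~\eqref{eq:skrisk} becomes
\begin{equation}\label{eq:polyup}
\E\norm{\thh_{r,0}-\theta}^2\lesssim r^{-2\gamma\alpha}+\eps r+\beta(m)\qquad(1\le r\le m\le n).
\end{equation}

\textbf{Proof of part (a).} Since $m^{-2\gamma\alpha}\lesssim\beta(m)$, the choice $r=\min(m,\lceil r_*\rceil)$ in~\eqref{eq:polyup} gives MSE $\lesssim\eps^{s(\gamma)}+\beta(m)$. The estimator $y$ has MSE $\sigma^2$. This proves the upper bound.

For the lower bound, by~\eqref{eq:stat} and Theorem~\ref{thm:general} it suffices to show that $\Psi_{q,m}(\xi)\gtrsim\min\{\sigma^2,\beta(m)\}$. By~\eqref{eq:const} we need only consider $p$ with $|p(0)|<1/2$. Let $k$ range over the powers $1,L_1,L_1^2,\dots$ that do not exceed $m$. The blocks $[k,L_1k)$ are disjoint, and on each of them $w_i\xi_i^2\gtrsim(k/m)^{2q\alpha}k^{-2\gamma\alpha-1}$. Applying Lemma~\ref{lem:poly} to $1-p$ on every block gives
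\[
\sum_iw_ie_i(p)\gtrsim m^{-2q\alpha}\sum_kk^{2(q-\gamma)\alpha}\asymp\beta(m).
\]

\textbf{Proof of part (b).} Put $\delta=\min(\gamma,q)\ge1$ and $\rho=\eps^{-1/(2\delta\alpha+1)}\in[1,n]$. The claimed rate is $\eps\rho=\rho^{-2\delta\alpha}$. The upper bound follows from~\eqref{eq:polyup} with $r=m=\lceil\rho\rceil$.

For the lower bound, fix $m$ and $\lambda$, and let $M$ be the MSE of $\thh_{m,\lambda}=\Kh(\Kh+\lambda I)^{+}y$. The laws of $\Omega$ and of the noise are rotation invariant, so $M$ does not depend on $U$. Hence $M\ge\Risk_{q,m}(\xi)$. If $\rho$ is bounded by a constant, then $\eps\asymp1$ and~\eqref{eq:stat} suffices. We may therefore assume that $\rho$ is large.

Case 1: $m\le c_1\rho$. Part~(a) gives $M\gtrsim\min\{\eps n,m^{-2\delta\alpha}\}\gtrsim\eps\rho$.

Case 2: $\lambda\ge\rho^{-\alpha}$. The eigenvalues of the smoothing matrix lie in $[0,\mu_1/(\mu_1+\lambda)]$. Given $\Omega$, the squared bias is thus at least
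\[
\Big(\frac{\lambda}{\mu_1+\lambda}\Big)^2\norm\theta^2\gtrsim\rho^{-2\alpha}\ge\rho^{-2\delta\alpha}.
\]

Case 3: $m>c_1\rho$ and $\lambda<\rho^{-\alpha}$. By Proposition~\ref{prop:sketch}(a) and Weyl's inequality, with probability at least $1/2$ we have $\widehat\mu_i\ge\mu_i-C\mu_m\ge\lambda$ for all $i\le c\rho$, where $c\le c_1$ is a small constant. On this event, the variance given $\Omega$ is at least $\eps\lfloor c\rho\rfloor/4$. Hence $M\gtrsim\eps\rho$.
\end{proof}

\appendix

\section{Remaining proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:sketch}]
Let $B=K^{q-1/2}$, and let $P$ be the orthogonal projection onto the range of $B\Omega=K^{1/2}X$. Then
\[
\Kh=K^{1/2}PK^{1/2},\qquad E:=K-\Kh=K^{1/2}(I-P)K^{1/2},
\]
so $0\preceq\Kh\preceq K$. If $m<8$, then $\mu_m\asymp\mu_1$ and $w_i\asymp1$, and both claims are immediate. Assume $m\ge8$.

We use the following case of~\cite[Corollary~10.9]{hmt}. Let $B$ be an $n\times n$ matrix with singular values $s_1\ge s_2\ge\cdots$, let $8\le m\le n$, and put $k=\lfloor m/2\rfloor$. With probability at least $1-6e^{-m/2}$,
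\[
\norm{(I-P)B}^2\le C\Big(s_{k+1}^2+\frac1m\sum_{j>k}s_j^2\Big),
\]
where $C$ is absolute. Call this event $\mathcal E$. Since $(2q-1)\alpha>1$, on $\mathcal E$ we have $\norm{(I-P)B}\lesssim\mu_m^{q-1/2}$. For a unit vector $x$, Jensen's inequality gives $(x^TKx)^{2q-1}\le x^TK^{2q-1}x$. Taking $x$ in the range of $I-P$ yields $\norm{(I-P)K^{1/2}}\lesssim\mu_m^{1/2}$. Consequently, on $\mathcal E$,
\begin{equation}\label{eq:E}
\norm E\lesssim\mu_m,\qquad\norm{EK^{q-1}}\le\norm{K^{1/2}(I-P)}\,\norm{(I-P)B}\lesssim\mu_m^q .
\end{equation}
This proves~(a).

For~(b), let $Q=I-\Ph_r$ and $d'=\sum_{i\le r/L}d_iu_i$. Since $\norm{Q(d-d')}^2\le\sum_{i>r/L}d_i^2$, it suffices to bound $Qd'$. The projection $Q$ commutes with $\Kh$, and $\norm{Q\Kh}\le\mu_r$ because $\Kh\preceq K$. Every eigenvalue occurring in $d'$ is at least $2\mu_r$. Iterating the identity $Q=QEK^{-1}+(Q\Kh)QK^{-1}$ therefore gives the convergent series
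\[
Qd'=\sum_{j\ge0}(Q\Kh)^jQ\,(EK^{q-1})\,K^{-j-q}d' .
\]
On $\mathcal E$, it follows from~\eqref{eq:E} that
\[
\norm{Qd'}\lesssim\mu_m^q\sum_{j\ge0}2^{-j}\norm{K^{-q}d'}=2\Big(\sum_{i\le r/L}w_id_i^2\Big)^{1/2}.
\]
The complement of $\mathcal E$ contributes at most $6e^{-m/2}\norm d^2$ to $\E\norm{Qd'}^2$. This is $\lesssim\sum_iw_id_i^2$, because $w_i\gtrsim m^{-2q\alpha}$ for all $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
Taking $r=k$ in~\eqref{eq:T} gives $T(\xi)\le\eps k$. If $r\ge k/2$, the variance term is at least $\eps k/2$. If $r<k/2$, the bias term is at least $1/2\ge\eps k/2$. Hence $T(\xi)\asymp\eps k$. By Theorem~\ref{thm:general}, it remains to estimate $\Psi=\Psi_{q,m}(\xi)$ up to an additive term of order $\eps k$.

If $b\le q$, take $1-p(\mu)=\prod_{\ell<i\le k}(1-\mu/\mu_i)$. This polynomial has the form~\eqref{eq:roots} and zero bias, so $\Psi\lesssim\eps k$ by~\eqref{eq:var}.

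Let $b>q$, and put $G=(b/k)^{2q}(k/m)^{2q\alpha}$. The choice $p=1$ gives $\Psi\le\sigma^2$. For $1-p(\mu)=(1-\mu/\mu_k)^q$ and $i$ in the band,
\[
w_i\big(1-p(\mu_i)\big)^2=(k/m)^{2q\alpha}\big(1-(i/k)^\alpha\big)^{2q}\lesssim G .
\]
Together with~\eqref{eq:var}, this gives $\Psi\lesssim\eps k+\min\{\sigma^2,G\}$.

It remains to show that $\Psi\gtrsim\min\{\sigma^2,G\}$. By~\eqref{eq:const} we may restrict to $p$ with $|p(0)|<1/2$. Let $h=\lceil b/(2q+2)\rceil$, so that $h\asymp b$ and $(q+1)h\le b$. The indices $k-t-jh$, with $0\le t<h$ and $0\le j\le q$, are distinct and lie in the band. They are at least $\max\{1,k/2-q\}\gtrsim k$. For fixed $t$, the corresponding $q+1$ eigenvalues are of order $\mu_k$, and their gaps are $\gtrsim\mu_kb/k$. Lagrange interpolation of $1-p$, evaluated at $0$, gives
\[
\tfrac14\le\big(1-p(0)\big)^2\lesssim(k/b)^{2q}\sum_{j=0}^q\big(1-p(\mu_{k-t-jh})\big)^2 .
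\]
At these indices $w_i\xi_i^2\gtrsim(k/m)^{2q\alpha}/b$. Summing over $t$ gives $\sum_iw_ie_i(p)\gtrsim G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:landmark}]
Let $a$ and $a^*$ be the unitary discrete Fourier transforms of $\omega$ and $K^{-1}\theta$. Then
\[
\norm{K\omega-\theta}^2=\sum_j\kappa_j^2|a_j-a_j^*|^2 .
\]
Since $\gamma>1$, we have $\norm{a^*}^2=\sum_i\xi_i^2/\mu_i^2\le C_2^2$ for a constant $C_2$. The leading eigenspace of $K$ involves only frequencies with $|j|\lesssim1$, and $\xi_1^2/\mu_1^2\gtrsim1$. Hence $|a^*_{j_0}|\ge c_2$ for some $|j_0|\lesssim1$ and a constant $c_2>0$.

We use an averaging argument for shift-invariant spaces, in the spirit of~\cite{be}. The Fourier transforms of complex vectors supported on the landmarks form a space of dimension at most $m$ that is invariant under cyclic shifts. Restrict this space to $M\le n$ consecutive frequencies. The orthogonal projection onto the restricted space has trace at most $m$, so one of its diagonal entries is at most $m/M$. Shifting that position to $j_0$, we obtain a window $J\ni j_0$ of $M$ consecutive frequencies such that
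\[
|a_{j_0}|^2\le\frac mM\sum_{j\in J}|a_j|^2 .
\]
Put $\Delta^2=\sum_{j\in J}|a_j-a_j^*|^2$. Then
\[
c_2-\Delta\le|a_{j_0}|\le\sqrt{m/M}\,(C_2+\Delta).
\]
Take $M=\lceil4C_2^2/c_2^2\rceil\,m$, which is at most $n$ when $m\le cn$. It follows that $\Delta\ge c_2/4$. Since $\kappa_j\gtrsim m^{-\alpha}$ on $J$, the claim follows.
\end{proof}

\end{document}
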